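# Reinforcement Learning with Uncalibrated Lookahead Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning (RL) in which the agent sees a prediction about each action before acting, but does not know how predictions relate to rewards and transitions. We assume only that different actions are independent and that a higher score for an action is never worse news about it. Calibrating such scores is a nonparametric problem, for which the standard approach gives regret $K^{2/3}$ over $K$ episodes. We show that this cost can be avoided. A polynomial-time algorithm has regret $\tilde O(\sqrt{H^3SAK})$, plus a term of order $K^{1/3}$, against the optimal agent that knows both the environment and the prediction noise. This is already the minimax rate of RL without predictions. More generally, for predictions ordered along $w$ separate chains, the minimax regret is $\tilde\Theta(\sqrt{H^3SAwK})$ for large $K$. The upper bound also holds when only a limited number of predictions can be queried at each step. The main idea is to replace pointwise optimism with optimism in the increasing convex order.

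## 1 Introduction

Agents often learn something about the outcome of an action before taking it. Merlis (2024) showed that exact information of this kind can be exploited at no extra statistical cost. With $S$ states, $A$ actions and horizon $H$, an agent that sees the immediate rewards in advance can reach regret $\tilde O(\sqrt{H^3SAK})$ against the best agent with the same information. That work left open the case of noisy predictions, and the case of information that must be queried under a budget.

Noise changes the learning problem. A price forecast or a congestion score may be biased, distorted or useless, in a different way for every state and action. The agent must learn what each prediction means, and it sees outcomes only for the actions that it plays. Each state-action pair thus carries an unknown *function* where it used to carry an unknown mean.

We show that an order on the predictions is enough to remove this difficulty.

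- **Upper bound.** If predictions lie on $w$ ordered chains, the regret is $\tilde O(\sqrt{H^3SAwK})$ up to a lower-order term (Theorem 1). Real-valued scores have $w=1$. Predictions may concern rewards, transitions or both. There is no noise model and no smoothness or margin condition, and the bound does not depend on the number of possible scores or on the query budget.
- **Lower bounds.** The leading term is optimal in all five parameters (Theorem 2). Without a bound on $w$ the regret can be linear, and without independence between actions it can be of order $K^{2/3}$.

**Outline.** Section 2 defines the model and Section 3 compares it with exact lookahead. Section 4 presents the algorithm and its guarantee, Section 5 gives the lower bounds, and Section 6 concludes. Full proofs are in the appendix.

**Related Work.** Our starting point is Merlis (2024). For multi-step lookahead, Pla et al. (2025) prove hardness of exact planning, Pla et al. (2026) give approximate planning and learning algorithms, and Merlis (2026) learns adaptive batching policies. Imperfect predictions appear in Lu et al. (2026), who study offline learning from *calibrated* transition predictions, and in Pla et al. (2026), who plan with the posterior kernel given the forecast. In our setting this posterior is the unknown. To our knowledge, no $\sqrt K$ regret bound was known for nonparametric uncalibrated lookahead.

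For $H=1$, the closest work is on isotonic contextual bandits (Chatterjee and Sen, 2021), where actions share one covariate and the worst-case rate is $K^{2/3}$. The general reduction to regression (Foster and Rakhlin, 2020) also gives $K^{2/3}$ for monotone functions.

We borrow several tools. Taking slopes of a concave majorant is the ironing procedure of Myerson (1981), which Roughgarden and Schrijvers (2016) applied to empirical revenue curves. Agarwal et al. (2024) use optimism in first-order stochastic dominance when the relevant values are observed directly. Osband and Van Roy (2017) use the increasing convex order to compare posterior samples. Bonuses that are monotone in the next value come from Zhang et al. (2021), and our treatment of next-state errors follows Azar et al. (2017).

## 2 Setting and Notations

An agent plays $K$ episodes of length $H$, with state space $\mathcal S$ and action space $\mathcal A$. Initial states are arbitrary. At each visit to a state $s$ at step $h$, every action $a$ gets a fresh triple $(X_a,R_a,S'_a)$: a prediction, a reward in $[0,1]$ and a next state. The law of the triple is unknown and depends on $(h,s,a)$. **Triples of different actions are independent.**

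The agent chooses a *menu* $M$ from a known family $\mathfrak M$ of nonempty subsets of $\mathcal A$. It observes $(X_a)_{a\in M}$, plays some $a\in M$, collects $R_a$ and moves to $S'_a$. It sees no other outcome.

Full lookahead is the case $\mathfrak M=\{\mathcal A\}$. To model a budget of $m$ simultaneous queries per step, give each action a blind copy whose prediction is constant. A menu then consists of at most $m$ original actions and the blind copies of the others. This only doubles $A$.

Let $V^*_h(s)$ be the optimal value of an agent that knows all the laws, with $V^*_{H+1}=0$. The regret is
$$\mathrm{Reg}(K)=\mathbb E\sum_{k=1}^K\Big(V_1^*(s_1^k)-\sum_{h=1}^H R_h^k\Big).$$

**Ordered Predictions.** A prediction is a pair $X=(Z,Y)$ with a *label* $Z\in[w]$ and a *score* $Y\in\mathbb R$. Each label is one chain. Define
$$q_{h,s,a}(z,y)=\mathbb E\big[R_a+V^*_{h+1}(S'_a)\mid X_a=(z,y)\big].$$

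**Assumption 1.** For all $h,s,a,z$, the function $y\mapsto q_{h,s,a}(z,y)$ is nondecreasing.

Nothing is assumed about how scores compare across labels, actions, states or steps. By Dilworth's theorem, any finite partial order on predictions fits this form, with $w$ equal to the largest number of pairwise incomparable predictions.

**Other Notations.** We drop $(h,s)$ when it is fixed. An *arm* is a pair $j=(a,z)$, and $q_j(y)=q_a(z,y)$. Let $\mu_j$ be the law of $(Y_a,R_a,S'_a)$ restricted to the event $Z_a=z$, and let $p_j$ be its score marginal. Both have mass at most one.

For a measure $\mu$ and an interval $J$, write $\mu[g;J]=\int_{y\in J}g\,d\mu$. We abbreviate $\mu[g;\theta]=\mu[g;[\theta,\infty)]$ and $\mu(\theta)=\mu[1;\theta]$, allowing $\theta=\pm\infty$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides logarithms.

## 3 Comparing Uncalibrated Predictions with Exact Lookahead

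The model contains standard RL, where $X$ is constant. It also contains exact reward lookahead with independent actions, where $Y=R$ and transitions are independent of rewards. Here are three noisy examples.

**Reward forecasts.** Let $Y=\psi(R+\xi)$, where $\psi$ is an unknown strictly increasing distortion and $\xi$ is independent noise with an unknown log-concave density. Then $\mathbb E[R\mid Y]$ is nondecreasing, by the monotone likelihood ratio property. If transitions are independent of $(R,\xi)$, Assumption 1 holds with $w=1$.

**Availability scores.** An action tries to cross a road, and success is at least as valuable as failure. If the success probability is any unknown nondecreasing function of a traffic score, then again $w=1$.

**Next-state guesses.** The prediction is a state produced from $S'$ by an unknown confusion matrix. This is the case $w=S$, with constant scores.

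Both ignoring predictions and trusting them can give linear regret. Take $H=1$, two rewards uniform on $[0,1]$, and scores $Y_1=R_1$ and $Y_2=R_2+1$. Either approach earns $1/2$, while the optimal value is $2/3$.

The natural remedy is to calibrate. Splitting scores into $m$ bins and learning each bin separately gives a bound of order $\sqrt{mK}+K/m$, which is at best $K^{2/3}$. This reflects the minimax rate $n^{-1/3}$ for estimating a monotone function from $n$ samples. To reach $\sqrt K$, we need values that are more accurate than the calibration curves behind them.

## 4 Planning and Learning with Ordered Predictions

With known laws, the Bellman equations of Merlis (2024) carry over.

**Proposition 1.** *The optimal values satisfy*
$$V_h^*(s)=\max_{M\in\mathfrak M}\mathbb E\Big[\max_{a\in M}q_{h,s,a}(X_a)\Big].$$

Indeed, by independence, the conditional value of playing $a$ given all observed predictions is $q_a(X_a)$. The claim follows by backward induction.

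An optimal agent therefore uses an *index rule*
$$\pi(X)=\arg\max_{a\in M}\varphi_a(X_a),$$
where each $\varphi_a(z,\cdot)$ is nondecreasing and ties are broken in a fixed order. For the step functions that we use, such a rule plays $a$ exactly when $Y_a\ge\theta_{(a,Z_a)}$. The *threshold* $\theta_j$ of an arm $j=(a,z)$ depends only on the other actions' predictions, so it is independent of the triple of $a$.

### 4.1 Regret Minimization with Ordered Predictions

Let $\iota=C_0\ln(2HSAwK)$ for a large absolute constant $C_0$, and set
$$\lambda=\min\Big\{\sqrt{\tfrac{SAw}{HK}},\tfrac1{40H^2}\Big\},\qquad B=\Big\lceil\tfrac1H\big(\tfrac{K}{(SAw)^2}\big)^{1/3}\Big\rceil,\qquad D_0=\Big\lceil\big(\tfrac{K^2}{SAw}\big)^{1/3}\Big\rceil .$$
Equal scores are ordered using independent uniform tie-breakers. The following statistics are kept separately for each $(h,s)$.

**Predictions.** Let $n_a$ be the number of past queries of $a$. Let $\hat p_a$ be the empirical law of its predictions, and $\hat p_j$ its restriction to arm $j$. The *grid* of $j$ consists of $-\infty$ and the scores of $j$ seen in the first $B$ queries of $a$. Write $\theta^\downarrow$ for the largest grid point that is at most $\theta$.

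**Outcomes.** An *offer* $(j,\theta)$ is a commitment, made without reading $X_a$, to play $a$ if $Z_a=z$ and $Y_a\ge\theta$. If this happens, the offer is *accepted* and $(Y_a,R_a,S'_a)$ is stored. The offer *covers* every $y\ge\theta$.

Let $D_j(y)$ count the past offers to $j$ that cover $y$. Let $\underline D_j(y)$ be the largest power of two that is at most $\max\{D_j(y),1\}$. The measure $\nu_j$ gives mass $1/\underline D_j(y)$ to each stored sample $(y,r,s')$ whose offer was among the first $\underline D_j(y)$ offers covering $y$.

**Optimistic indices.** Given $\bar V_{h+1}$, put $\bar G=r+\bar V_{h+1}(s')$. If $D_j(\theta)=0$ or $\theta=\infty$, set $U_j(\theta)=H\hat p_j(\theta)$. Otherwise, let $U_j(\theta)$ be the smaller of $H\hat p_j(\theta)$ and
$$\min_{c\in\{0,\dots,H\}}\ \inf_{0<\eta\le \underline D_j(\theta)/(2H)}\Big\{c\,\hat p_j(\theta)+\nu_j\Big[\bar G-c+\frac{\eta(\bar G-c)^2}{\underline D_j};\theta\Big]+\frac{4\iota^2}{\eta}\Big\}.\tag{1}$$

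Let $y_1>\dots>y_m$ be the observed scores of $j$, and let $y_0=\infty$. Take the least nondecreasing concave majorant of the points $(\hat p_j(y_i),U_j(y_i))$, $0\le i\le m$. On $[y_i,y_{i-1})$, define $\varphi_j$ as its slope between $\hat p_j(y_{i-1})$ and $\hat p_j(y_i)$. Below $y_m$, set $\varphi_j=0$. Then $\varphi_a(z,y)=\varphi_{(a,z)}(y)$ is nondecreasing in $y$ and takes values in $[0,H]$.

**Optimistic values.** For a menu $M$, let
$$W_M=\max_{a\in M}\varphi_a(X_a),\qquad \kappa_M=\sum_{a\in M}\frac{8w\iota}{\max\{n_a,1\}}.$$
Let $\hat{\mathbb E}$ and $\widehat{\mathrm{Var}}$ refer to the product of the laws $\hat p_a$, chosen arbitrarily when $n_a=0$. Set
$$\bar V_h(s)=\min\Big\{H-h+1,\ \max_{M\in\mathfrak M}\Big(\hat{\mathbb E}W_M+\lambda\widehat{\mathrm{Var}}(W_M)+\frac{\iota\kappa_M}{\lambda}\Big)\Big\}.\tag{2}$$

**Algorithm 1 (Ironed Optimistic Value Iteration).** In each episode:

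1. Set $\bar V_{H+1}=0$. Compute the indices and the values (2) for $h=H,\dots,1$.
2. At each step, query a maximizing menu $M$ in (2). Let $\pi$ be its index rule, with thresholds $\theta_j$. Toss an independent coin.
   - With probability $1-\frac1{2H}$, the visit is *regular*. Make the offer $(j,\theta_j)$ for every arm of $M$, and play $\pi(X)$.
   - Otherwise, draw $j=(a,z)$ uniformly from $\mathcal A\times[w]$. Call $j$ *eligible* if $a\in M$, $n_a\ge B$, $\theta_j<\infty$ and $D_j(\theta_j^\downarrow)<D_0$. If it is eligible, make the single *widened* offer $(j,\theta_j^\downarrow)$. Play $a$ if this offer is made and accepted, and play $\pi(X)$ otherwise.
3. Update the statistics.

The law of $W_M$ in (2) is obtained by multiplying distribution functions. An episode therefore takes time $|\mathfrak M|\cdot\mathrm{poly}(H,S,A,w,K)$, which is polynomial for full lookahead and for any constant budget.

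**Theorem 1.** *Under Assumption 1, for every menu family, Algorithm 1 satisfies*
$$\mathrm{Reg}(K)\lesssim\Big(\sqrt{H^3SAwK}+H^3(SAw)^{4/3}K^{1/3}\Big)\ln^3(2HSAwK).$$

The proof is in Appendix B. For $w=1$, the leading term matches the rate for exact reward lookahead (Merlis, 2024) and the lower bound for RL without predictions (Domingues et al., 2021).

### 4.2 Proof Concepts

**Only integrals need to be accurate.** An index rule selects an arm on a half-line of scores. Its value thus depends on $q_j$ only through integrals over half-lines, and $U_j(\theta)$ is an upper confidence bound on such an integral. The index $\varphi_j$ may be far from $q_j$ and may lie below it. Still, it dominates $q_j$ in the increasing convex order, and maxima of independent variables preserve this order. Conversely, thresholds fall only at corners of the concave majorant, where ironing adds no error.

**Half-lines share their data.** Every offer informs all scores above its threshold. For this reason the leading errors of a whole chain add up like those of a single state-action pair (Lemma 6).

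**Thresholds must not creep.** Confidence bounds also contain terms of order $1/D_j(\theta_j)$. They can stay large if each threshold falls just below the earlier ones. Widened offers prevent this by exploring an entire grid cell. Their cost is governed by the increase of $q_j$ around that cell, and these increases telescope by monotonicity (Lemma 7).

## 5 Lower Bounds

**Theorem 2.** *Consider full lookahead. There is an absolute constant $c>0$ such that the following hold for every algorithm.*

*(a) If $H\ge16$, $S\ge3$, $A\ge2$ and $K\ge HSAw$, some instance satisfying Assumption 1 has $\mathrm{Reg}(K)\ge c\sqrt{H^3SAwK}$.*

*(b) If predictions of different actions may be dependent, some instance with $H=S=w=1$ and $A=2$ satisfies Assumption 1 and has $\mathrm{Reg}(K)\ge cK^{2/3}$.*

The proof is in Appendix C. Part (a) adapts the waiting construction of Domingues et al. (2021). Part (b) is the standard shared-covariate bound, included to show the role of independence.

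Theorems 1 and 2(a) match up to logarithms once $K\ge H^9(SAw)^5$. They have two further consequences.

- Next-state guesses with arbitrary unknown noise have minimax regret $\tilde\Theta(\sqrt{H^3S^2AK})$. Exact transition lookahead has the smaller rate $\tilde O(\sqrt{H^2SK}(\sqrt H+\sqrt A))$ (Merlis, 2024).
- Monotonicity is not enough if each action has *two* real scores. The points $(z,-z)$ are pairwise incomparable, so taking $w=\lfloor K/(HSA)\rfloor$ in part (a) gives regret $\Omega(HK)$.

## 6 Conclusions and Future Work

The cost of learning from uncalibrated lookahead is set by the number of incomparable predictions. For a single real score, it equals the cost of standard RL, up to logarithms and a lower-order term.

That lower-order term is large, and we do not know whether it is necessary. We also leave open multi-step uncalibrated predictions, and queries chosen sequentially within a step.

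## References

- A. Agarwal, R. Ghuge and V. Nagarajan. Semi-bandit learning for monotone stochastic optimization. FOCS, 2024.
- M. G. Azar, I. Osband and R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
- S. Chatterjee and S. Sen. Regret minimization in isotonic, heavy-tailed contextual bandits via adaptive confidence bands. arXiv preprint, 2021.
- O. D. Domingues, P. Ménard, E. Kaufmann and M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. ALT, 2021.
- D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- D. Freedman. On tail probabilities for martingales. Annals of Probability, 1975.
- C. Lu, Z. Chen, T. Li, C. Wu and A. Wierman. Reinforcement learning with multi-step transition predictions: A Bellman theory. arXiv:2610.32887, 2026.
- N. Merlis. Reinforcement learning with lookahead information. NeurIPS, 2024.
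- N. Merlis. Reinforcement learning with multi-step lookahead information via adaptive batching. arXiv:2601.10418, 2026.
- R. Myerson. Optimal auction design. Mathematics of Operations Research, 1981.
- I. Osband and B. Van Roy. Why is posterior sampling better than optimism for reinforcement learning? ICML, 2017.
- C. Pla, H. Richard, M. Abeille, N. Merlis and V. Perchet. On the hardness of reinforcement learning with transition look-ahead. arXiv:2510.19372, 2025.
- C. Pla, H. Richard, M. Abeille and V. Perchet. Near-optimal reinforcement learning with multi-step transition lookahead. arXiv:2609.11807, 2026.
- T. Roughgarden and O. Schrijvers. Ironing in the dark. EC, 2016.
- Z. Zhang, X. Ji and S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. COLT, 2021.

## A Structure of the Appendix and Existing Results

Appendix B proves Theorem 1 and Appendix C proves Theorem 2. Besides Pinsker's inequality and the chain rule for relative entropy, we use two standard facts.

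**Freedman's inequality** (Freedman, 1975). Suppose a martingale starts at zero, has increments bounded by $b$, and has total conditional variance at most $V$. With probability at least $1-2e^{-x}$, its absolute value never exceeds $\sqrt{2Vx}+2bx/3$.

**Hellinger distance.** For probability vectors, $\sum_i(\sqrt{P_i}-\sqrt{P'_i})^2$ is subadditive over products and does not increase when outcomes are merged.

## B Proof of the Upper Bound

### B.1 Data Generation Process

The algorithm uses scores only through comparisons within an arm. We may therefore apply the randomized quantile transform given by the tie-breakers. From now on, $p_j$ is Lebesgue measure on $[0,m_j]$, where $m_j=\Pr(Z_a=z)$. The function $q_j$ remains nondecreasing. Extend it by $0$ to the left of this interval and by $H$ to its right.

For a fixed $(h,s)$, write
$$G^*=r+V^*_{h+1}(s'),\qquad v=\lfloor V_h^*(s)\rfloor,\qquad f=G^*-v,\qquad \Delta_h=\bar V_h-V_h^*.$$

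### B.2 The Good Event

Let $\mathbb G_k$ be the event that the following hold at the start of episodes $1,\dots,k$, for all $h,s$, arms $j=(a,z)$, intervals $J$ and $c\in\{0,\dots,H\}$.

**(C1)** If $D_j\ge1$ and $\underline D_j=2^l$ on $J$, and $g$ is $G^*-c$, $(G^*-c)^2$ or the indicator of a next state, then
$$|\nu_j[g;J]-\mu_j[g;J]|\le\sqrt{\iota\mu_j[g^2;J]/2^l}+\iota\|g\|_\infty/2^l.$$

**(C2)** If $n_a\ge1$ and $g$ is $1$ or $q_j-c$, then
$$|\hat p_j[g;J]-p_j[g;J]|\le\sqrt{\iota p_j[g^2;J]/n_a}+\iota\|g\|_\infty/n_a.$$

**Lemma 1.** $\Pr(\mathbb G_K)\ge1-1/K$.

*Proof.* Splitting $g$ into positive and negative parts, we may assume $g\ge0$. Fix $J$ and $2^l\le K$. For the $t$-th offer to $j$, let $E_t$ be the set of $y\in J$ that it covers and that fewer than $2^l$ earlier offers covered. Reveal the coin and the other actions' predictions before the triple of $a$. Then $E_t$ is predictable and the triple is a fresh draw.

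Let $\xi_t=g\cdot\mathbf 1\{Z_a=z,Y_a\in E_t\}$. At any time, the conditional means of these variables sum to $\mu_j[g\min\{D_j,2^l\};J]$. Their conditional second moments sum to at most $2^l\mu_j[g^2;J]$. By Freedman's inequality, with probability at least $1-2e^{-x}$, at all times
$$\Big|\sum_t\xi_t-\mu_j[g\min\{D_j,2^l\};J]\Big|\lesssim\sqrt{x2^l\mu_j[g^2;J]}+x\|g\|_\infty .$$

Take a union bound over $h,s,j,l,g$ and intervals with endpoints in $\{0,1/K,\dots,1\}$, with $x$ of order $\ln(2HSAwK)$. Any other interval lies between two such intervals whose masses differ by at most $2/K$. Both terms on the left are monotone in $J$, and $2^l\le K$, so the bound extends to all intervals with a larger constant.

Under the condition in (C1), the two terms equal $2^l\nu_j[g;J]$ and $2^l\mu_j[g;J]$. This proves (C1). For (C2), apply the same argument to the first $n$ queries of $a$, for each $n\le K$. ∎

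In Sections B.2–B.4 we now fix an episode $k$ and assume $\mathbb G_k$. Treating the cases $p_j[1;J]\ge\iota/n_a$ and $p_j[1;J]<\iota/n_a$ separately, (C2) gives
$$\Big(\sqrt{\hat p_j[1;J]}-\sqrt{p_j[1;J]}\Big)^2\le4\iota/n_a.\tag{3}$$

Suppose $n_a\ge1$ for all $a\in M$. Let $T$ be either $W_M$ or $W_M^*=\max_{a\in M}q_a(X_a)$. An event $E$ of the form $\{T>x\}$ or $\{T<x\}$ is determined by a partition of each action's predictions into $2w$ intervals. Hence (3) and the Hellinger facts give
$$\Big(\sqrt{\hat{\Pr}(E)}-\sqrt{\Pr(E)}\Big)^2\le\kappa_M.\tag{4}$$

The next lemma turns such bounds into bounds on expectations.

**Lemma 2.** *Let $P,P'$ be measures of mass at most one, let $|g|\le H$, and let $\kappa\ge1/K$. Suppose $(\sqrt{P(E)}-\sqrt{P'(E)})^2\le\kappa$ for all sets $E=\{g>x\}$ and $E=\{g<-x\}$ with $x>0$. Then*
$$|Pg-P'g|\le\lambda Pg^2+\iota\kappa/\lambda,\qquad P'g^2\le2Pg^2+4H^2\kappa .$$

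*Proof.* Both claims are trivial if $\kappa\ge1$. Otherwise, let $t(x)=P(|g|>x)$. Integrating $|P(E)-P'(E)|\le2\sqrt{\kappa P(E)}+\kappa$ over both tails gives
$$|Pg-P'g|\le2H\kappa+2\sqrt{2\kappa}\int_0^H\sqrt{t(x)}\,dx.$$
The integral up to $H\sqrt\kappa$ is at most $H\sqrt\kappa$. Since $\int_0^H xt(x)\,dx=Pg^2/2$, Cauchy–Schwarz bounds the rest by $\frac12\sqrt{\ln(1/\kappa)Pg^2}$. Thus
$$|Pg-P'g|\le5H\kappa+\sqrt{\iota\kappa Pg^2}\le\lambda Pg^2+\iota\kappa/\lambda.$$
For the second claim, integrate $P'(E)\le2P(E)+2\kappa$ against $2x\,dx$. ∎

### B.3 Optimism

Fix an arm and omit its subscript. Let $\theta<\infty$ satisfy $D(\theta)\ge1$. Let $c,\eta$ be admissible in (1), and put $g=G^*-c$. We claim that
$$\big|\hat p[q-c;\theta]-\nu[g;\theta]\big|\le\eta\,\nu[g^2/\underline D;\theta]+4\iota^2/\eta,\tag{5}$$
$$\nu[g^2/\underline D;\theta]\le\tfrac32\mu[g^2/\underline D;\theta]+2H^2\iota/\underline D(\theta)^2.\tag{6}$$

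Split $[\theta,\infty)$ into at most $\iota$ intervals $J$ on which $\underline D=2^l$. On one of them, put $u=\iota/2^l$, $\eta_l=\eta/2^l\le1/(2H)$, $m=\mu[g^2;J]$ and $\hat m=\nu[g^2;J]$. By (C1),
$$|\hat m-m|\le\sqrt{uH^2m}+uH^2\le m/2+\tfrac32H^2u.$$
Dividing by $2^l$ and summing proves (6).

Next, $p[q-c;J]=\mu[g;J]$, and $p[(q-c)^2;J]\le m$ by Jensen's inequality. Also $n_a\ge2^l$. So (C1) and (C2) give
$$|\hat p[q-c;J]-\nu[g;J]|\le2\sqrt{um}+2Hu\le\frac{\eta_lm}2+\frac{3u}{\eta_l}\le\eta_l\hat m+\frac{4u}{\eta_l},$$
where the last step uses $m\le2\hat m+3H^2u$. Since $u/\eta_l=\iota/\eta$, summing proves (5).

**Lemma 3 (Optimism).** *We have $\Delta_h\ge0$ for all $h$. Moreover, $\hat{\mathbb E}W_M\ge\hat{\mathbb E}W_M^*$ whenever $n_a\ge1$ for all $a\in M$.*

*Proof.* We use backward induction, so assume $\bar G\ge G^*$. For $y\ge\theta$, the map $x\mapsto x+\eta x^2/\underline D_j(y)$ is nondecreasing on $[-H,H]$. Replacing $\bar G$ by $G^*$ therefore does not increase (1). By (5) and $q_j\le H$, we get $U_j(\theta)\ge\hat p_j[q_j;\theta]$.

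Fix $x\in[0,H]$. Let $\theta$ be the smallest observed score with $q_j(\theta)>x$, or $\infty$ if there is none. The majorant lies above $U_j$, so
$$\int(\varphi_j-x)_+d\hat p_j\ \ge\ U_j(\theta)-x\hat p_j(\theta)\ \ge\ \hat p_j[q_j-x;\theta]=\int(q_j-x)_+d\hat p_j.$$
The equality uses Assumption 1. Sum this inequality over labels.

Every nondecreasing convex Lipschitz function $\psi$ on $[0,H]$ is a constant plus a nonnegative mixture of the functions $(\cdot-x)_+$. Hence $\hat{\mathbb E}\psi(\varphi_a)\ge\hat{\mathbb E}\psi(q_a)$. The function $\psi(\max\{\cdot,t\})$ is of the same kind. Replacing one action at a time under the product law gives
$$\hat{\mathbb E}\psi(W_M)\ge\hat{\mathbb E}\psi(W_M^*).$$

The choice $\psi(x)=x$ proves the second claim. Now take $\psi(x)=x+\lambda(x-c)^2$ with $c=\hat{\mathbb E}W_M$. By (4) and Lemma 2,
$$\hat{\mathbb E}W_M+\lambda\widehat{\mathrm{Var}}(W_M)\ge\hat{\mathbb E}W^*_M+\lambda\hat{\mathbb E}(W_M^*-c)^2\ge\mathbb EW_M^*-\iota\kappa_M/\lambda.$$
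If some $a\in M$ has $n_a=0$, then $\iota\kappa_M/\lambda\ge H$ instead. Proposition 1 and (2) now give $\bar V_h\ge V_h^*$. ∎

### B.4 The Error at One Step

Put $e_j(\theta)=\sqrt{\mu_j[f^2/\underline D_j;\theta]}$. For $\theta<\infty$, define
$$b_j(\theta)=13\iota\,e_j(\theta)+\frac{70H^2S\iota^2}{\underline D_j(\theta)},\qquad \mathrm{Err}_j(\theta)=\Big(1+\frac1H\Big)\mu_j[\Delta_{h+1};\theta]+b_j(\theta).$$
Set both to zero at $\theta=\infty$. They are nonincreasing in $\theta$.

**Lemma 4.** *If $[\theta,\infty)$ is a set of the form $\{\varphi_j>x\}$ or $\{\varphi_j\ge x\}$, then*
$$\hat p_j[\varphi_j-q_j;\theta]\le\mathrm{Err}_j(\theta).$$

*Proof.* Omit the subscript $j$, and write $\Delta=\Delta_{h+1}$. We first show that, for every $\theta$,
$$U(\theta)\le\hat p[q;\theta]+\mathrm{Err}(\theta).\tag{7}$$
This is immediate if $D(\theta)=0$ or $\theta=\infty$. Otherwise, take $c=v$ and $\eta=\min\{\underline D(\theta)/(8H^2),\ \iota/e(\theta)\}$ in (1). We have $\bar G-v=f+\Delta$ and $(f+\Delta)^2\le2f^2+2H\Delta$. Together with (5), this gives
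$$U(\theta)\le\hat p[q;\theta]+3\eta\,\nu[f^2/\underline D;\theta]+\Big(1+\frac1{4H}\Big)\nu[\Delta;\theta]+\frac{8\iota^2}\eta.$$

Apply (C1) to each next-state indicator and each level $l$, and use $\sqrt{um}\le m/(2H)+Hu/2$. Summing gives
$$\nu[\Delta;\theta]\le\Big(1+\frac1{2H}\Big)\mu[\Delta;\theta]+\frac{3H^2S\iota}{\underline D(\theta)}.$$
By (6) and the choice of $\eta$,
$$3\eta\,\nu[f^2/\underline D;\theta]+\frac{8\iota^2}{\eta}\le13\iota\,e(\theta)+\frac{\iota+64H^2\iota^2}{\underline D(\theta)}.$$
These estimates prove (7).

For $\theta$ as in the statement, $\hat p(\theta)$ is a breakpoint or an endpoint of the majorant, whose value there is $\hat p[\varphi;\theta]$. At a breakpoint or the left endpoint, this value is $U(\theta)$. At the right endpoint, it is $\max_iU(y_i)$. In all cases it equals $U(\theta')$ for some $\theta'\ge\theta$. The right side of (7) is nonincreasing in $\theta$, which completes the proof. ∎

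Now let $M$ be the chosen menu and $\pi$ its index rule. Drop the subscript $M$. With expectations over one fresh visit, define
$$\rho=V_h^*(s)-\mathbb E q_\pi,\qquad\sigma^2=\mathbb E\big(R_\pi+V^*_{h+1}(S'_\pi)-v\big)^2,\qquad b=\sum_j\mathbb E\,b_j(\theta_j).$$
Here $q_\pi=q_{\pi(X)}(X_{\pi(X)})$, and $j$ ranges over the arms of $M$. Note that $\rho\ge\mathbb E(W^*-q_\pi)\ge0$.

**Lemma 5.**
$$\Delta_h(s)+\frac\rho2\le\Big(1+\frac1H\Big)^2\mathbb E\Delta_{h+1}(S'_\pi)+2b+25\lambda\sigma^2+\frac{6\iota\kappa}\lambda .$$

*Proof.* The left side is at most $H$, so we may assume $\kappa<1$. In particular, $n_a\ge1$ for all $a\in M$. Put
$$\Gamma=\sum_j\mathbb E\,\mathrm{Err}_j(\theta_j),\qquad\zeta=\frac{\iota\kappa}\lambda,\qquad\tau^2=\mathbb E(W-v)^2,\qquad\tau_*^2=\mathbb E(W^*-v)^2.$$
Thresholds are independent of their own action's triple, so $\Gamma=(1+1/H)\mathbb E\Delta_{h+1}(S'_\pi)+b$.

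*Step 1: the indices are accurate on average.* Fix $x\in\mathbb R$. Given the other actions' predictions, arm $j$ wins with index above $x$ on a half-line $[\theta,\infty)$. This is a level set of $\varphi_j$, and $\theta\ge\theta_j$. By Lemma 4,
$$p_j[\varphi_j-q_j;\theta]\le\mathrm{Err}_j(\theta_j)+(p_j-\hat p_j)[\varphi_j-v;\theta]-(p_j-\hat p_j)[q_j-v;\theta].$$
The last two integrands are monotone on $[\theta,\infty)$, so the level sets in Lemma 2 are intervals. By (3), that lemma applies to each with parameter $4\iota/n_a$. Average over the other predictions, sum over $j$, and use $\mathbb E(q_\pi-v)^2\le\sigma^2$. This yields
$$\mathbb E[(W-q_\pi)\mathbf 1\{W>x\}]\le\Gamma+\lambda(\tau^2+\sigma^2)+\zeta.\tag{8}$$

By (4) and Lemma 2, we have $\hat{\mathbb E}W\le\mathbb EW+\lambda\tau^2+\zeta$ and $\lambda\widehat{\mathrm{Var}}(W)\le2\lambda\tau^2+\zeta$. Combining these with (2), and with (8) at $x=-1$, gives
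$$\Delta_h(s)+\rho=\bar V_h(s)-\mathbb Eq_\pi\le\Gamma+4\lambda\tau^2+\lambda\sigma^2+4\zeta.\tag{9}$$

*Step 2: bounding $\tau^2$.* Since $q_\pi\le W^*$, inequality (8) implies
$$\mathbb E(W-x)_+-\mathbb E(W^*-x)_+\le\Gamma+\lambda(\tau^2+\sigma^2)+\zeta.$$
Lemmas 2 and 3 also give $\mathbb EW^*-\mathbb EW\le\lambda(\tau^2+\tau_*^2)+2\zeta$. For $t\in[0,H]$, we have the identity
$$(t-v)^2=2\int_0^H(t-x)_+dx-2vt+v^2.$$
Applying it to $W$ and $W^*$ yields
$$\tau^2\le\tau_*^2+2H\big(\Gamma+\lambda(2\tau^2+\tau_*^2+\sigma^2)+3\zeta\big).$$

Since $0\le W^*-q_\pi\le H$, we have $\tau_*^2\le2\sigma^2+2H\rho$. Using $H\lambda\le1/8$ and rearranging,
$$\tau^2\le6\sigma^2+5H\rho+4H\Gamma+12H\zeta.$$
Substitute this into (9) and use $\lambda\le1/(40H^2)$. We obtain $\Delta_h(s)+\rho/2\le(1+1/H)\Gamma+25\lambda\sigma^2+6\zeta$, which implies the claim. ∎

### B.5 Lemmas for Bounding Bonus Terms

Let $N=HSAw$. For a quantity $x$ attached to a visit, write
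$$\langle x\rangle=\mathbb E\sum_{k,h}\mathbf 1\{\mathbb G_k\}\,x(k,h,s_h^k).$$
The event $\mathbb G_k$ is determined before episode $k$. Each visit is regular with probability $1-1/(2H)$, independently of its triples. Hence the expectation of a nonnegative quantity under $\pi$ is at most $1+1/H$ times its expectation restricted to regular visits.

**Lemma 6.** *We have $\langle\sigma^2\rangle\le16H^2K$, $\langle\kappa\rangle\lesssim N\iota^2$, and*
$$\langle b\rangle\lesssim\iota^3\Big(H\sqrt{NK}+\frac{H^3SAwK}{D_0}+H^4(SAw)^2B\Big).$$

*Proof.* **Variance.** Under any policy, $F_h=\sum_{t<h}R_t+V_h^*(s_h)$ is a supermartingale with values in $[0,H]$. Therefore
$$\mathbb E\sum_h(F_{h+1}-F_h)^2=\mathbb E(F_{H+1}^2-F_1^2)+2\mathbb E\sum_hF_h(F_h-F_{h+1})\le3H^2.$$
Rounding $V_h^*$ down raises this bound to at most $8H^2$. Passing to $\pi$ costs at most a factor of two.

**Query counts.** Each query of $a$ increases $n_a$. So $1/\max\{n_a,1\}$ sums to at most $2+\ln K$ for each $(h,s,a)$, which bounds $\langle\kappa\rangle$.

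**The leading part of $b$.** Fix $(h,s,j)$. Put $r_j(\theta)=\mu_j[f^2;\theta]+1/(Aw)$, a nonincreasing function that does not change over time. Index the regular visits at which $a$ is queried by $t$. Then
$$\sum_t\frac{e_{j,t}(\theta_t)^2}{r_j(\theta_t)}\le\int\frac{f^2}{r_j(y)}\sum_{t:\,\theta_t\le y}\frac1{\underline D_{j,t}(y)}\,d\mu_j.$$
Each visit in the inner sum increases $D_j(y)$, so that sum is at most $2(2+\ln K)$. Scores have no atoms, so $\int f^2/r_j(y)\,d\mu_j\le\ln(1+H^2Aw)$.

It follows that $\langle\sum_j\mathbb E[e_j(\theta_j)^2/r_j(\theta_j)]\rangle\lesssim N\iota^2$. Also, $\sum_j\mathbb E\,r_j(\theta_j)\le\sigma^2+1$. By Cauchy–Schwarz,
$$\Big\langle\sum_j\mathbb E\,e_j(\theta_j)\Big\rangle\lesssim\iota H\sqrt{NK}.$$

**The remaining part of $b$.** We sum $1/\underline D_j(\theta_j)$ over pairs of a visit and an arm of its menu with $\theta_j<\infty$.

- Pairs with $n_a<B$ contribute at most $NB$.
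- Pairs with $n_a\ge B$ and $D_j(\theta_j^\downarrow)\ge D_0$ contribute at most $2HKAw/D_0$.
- In every other pair, $j$ is eligible and its term is at most $1/\underline D_j(\theta_j^\downarrow)$. With independent probability $1/(2HAw)$, a widened offer increases $D_j(\theta_j^\downarrow)$. Each grid has at most $B+1$ points, so these pairs contribute at most $4HAw\,N(B+1)(2+\ln K)$ in expectation.

Multiplying by $70H^2S\iota^2$ completes the proof. ∎

**Lemma 7 (Cost of widening).**
$$\mathrm{Reg}(K)\le2\langle\rho\rangle+9HN\iota D_0/B+H.$$

*Proof.* By Lemma 1, episodes outside $\mathbb G_k$ cost at most $H$ in total. In other episodes, the expected regret is the sum of the expected decrements of $F_h$. Each decrement is $\rho$ plus the expected loss from departing from $\pi$.

By (C2) at the time when $n_a=B$, every cell into which the grid cuts $[0,m_j]$ has length at most $\delta=3\iota/B$.

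Consider a widened offer to $j$, and condition on the other actions' predictions. If $\theta_j=-\infty$, it changes nothing. Otherwise, let $C$ be the cell with left endpoint $g=\max\{\theta_j^\downarrow,0\}$. Let $\chi$ be the true conditional value of the action that $\pi$ plays when $a$ does not win. The expected loss from widening is
$$\int_g^{\theta_j}(\chi-q_j(y))\,dy\le|C|\big(q_j(\theta_j+\delta)-q_j(g)\big)+\delta\big(\chi-q_j(\theta_j+\delta)\big)_+.$$

The second term vanishes if $\theta_j+\delta>m_j$. Otherwise, monotonicity bounds it by $p_j[(\chi-q_j)_+;\theta_j]$. After averaging and summing over arms, it is at most $\mathbb E(W^*-q_\pi)\le\rho$.

The first term is at most $\int_C(q_j(y+2\delta)-q_j(y-\delta))\,dy$. Each cell receives at most $D_0$ widened offers. For each $(h,s,j)$, these terms therefore total at most
$$D_0\int_0^{m_j}\big(q_j(y+2\delta)-q_j(y-\delta)\big)\,dy\le3\delta HD_0.$$
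Summing over the $N$ choices of $(h,s,j)$ proves the lemma. ∎

### B.6 Regret Analysis

*Proof of Theorem 1.* If $K<H^3(SAw)^2$, then $HK\le H^3(SAw)^{4/3}K^{1/3}$ and there is nothing to prove. Otherwise, the ceilings in $B$ and $D_0$ change them by a factor of at most two.

Condition on a history before episode $k$ for which $\mathbb G_k$ holds. Let $x_h=\mathbb E\Delta_h(s_h^k)$, so that $x_h\ge0$ and $x_{H+1}=0$. Apply Lemma 5 and pass from $\pi$ to the action actually played:
$$x_h+\tfrac12\mathbb E\rho_h\le\Big(1+\frac1H\Big)^3x_{h+1}+\mathbb E\Big[2b+25\lambda\sigma^2+\frac{6\iota\kappa}{\lambda}\Big],$$
where the last expectation is over the visit at step $h$.

Multiply by $(1+1/H)^{3(h-1)}\in[1,e^3]$ and sum over $h$. The terms $x_h$ telescope. Summing over episodes gives
$$\langle\rho\rangle\lesssim\langle b\rangle+\lambda\langle\sigma^2\rangle+\iota\langle\kappa\rangle/\lambda.$$
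By Lemmas 6 and 7,
$$\mathrm{Reg}(K)\lesssim\iota^3\Big(H\sqrt{NK}+\lambda H^2K+\frac N\lambda+\frac{H^3SAwK}{D_0}+H^4(SAw)^2B+\frac{HND_0}B\Big).$$
The first three terms are $O(\sqrt{H^3SAwK}+H^3SAw)$. Each of the last three is $O(H^3(SAw)^{4/3}K^{1/3})$. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 2(a)

Set
$$H'=\lfloor H/2\rfloor,\quad m=H'(A-1)\ge8,\quad n=(S-2)mw,\quad \alpha=\frac1{4m},\quad\varepsilon=\frac14\sqrt{\frac nK}\le\frac14.$$

**The instance.** There are $S-2$ waiting states and two absorbing states, *good* and *bad*. The good state pays one at each step after $H'$, and all other rewards are zero. Each episode starts at a uniform waiting state. Labels are independent and uniform on $[w]$. Scores are constant, so Assumption 1 holds.

At a waiting state, action $1$ stays in place before step $H'$. At step $H'$, it moves to either absorbing state with equal probability. A *site* is a tuple $i=(h,s,a,z)$ with $h\le H'$, a waiting state $s$, and $a\ge2$. There are $n$ sites. Playing site $i$ leads to the good state with probability $1/2+\varepsilon\chi_i$, and to the bad state otherwise. The bits $\chi_i$ are drawn once, independently, from $\mathrm{Ber}(\alpha)$.

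Call a site *favorable* if $\chi_i=1$. The expected return of an episode is
$$(H-H')\big(\tfrac12+\varepsilon\Pr(\text{a favorable site is played})\big).$$
An informed agent can inspect $m$ sites and play the first favorable one. Averaged over $\chi$, it finds one with probability $1-(1-\alpha)^m>0.22$.

**The learner.** Let $T_i$ count its plays of site $i$, and put $t_i=\mathbb E[T_i\mid\chi_i=0]$. At most one site is played per episode, so $\sum_it_i\le K/(1-\alpha)\le32K/31$.

We have $\mathrm{KL}(\mathrm{Ber}(1/2)\,\|\,\mathrm{Ber}(1/2+\varepsilon))\le4\varepsilon^2$. Condition on the other bits, apply the chain rule and Pinsker's inequality, and average. This shows that the laws of the history under $\chi_i=0$ and $\chi_i=1$ are within total variation $\varepsilon\sqrt{2t_i}$.

Given the earlier episodes, the probability of playing $i$ in the next one does not depend on $\chi$. It is at most $m/n$, because both the initial state and the label must match. Hence
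$$\mathbb E[T_i\mid\chi_i=1]\le t_i+K\frac mn\varepsilon\sqrt{2t_i}.$$
By Cauchy–Schwarz, the expected number of favorable plays is
$$\alpha\sum_i\mathbb E[T_i\mid\chi_i=1]\le\frac K{31}+\frac K{16}\sqrt{\frac{64}{31}}<0.13K.$$

The regret averaged over $\chi$ is therefore at least $0.09K\varepsilon H/2$. Since $n\ge HSAw/18$, some $\chi$ gives the claimed bound. ∎

### C.2 Proof of Theorem 2(b)

Let $m=\lceil2K^{1/3}\rceil$ and $\varepsilon=1/(4m)$. Both actions receive the same score $Y$, uniform on $[m]$. Given $Y=y$, their rewards are independent Bernoulli variables with means
$$q_1(y)=\tfrac14+(2y-1)\varepsilon,\qquad q_2(y)=q_1(y)+\chi_y\varepsilon,$$
where $\chi$ is uniform on $\{-1,1\}^m$. Both functions are nondecreasing and take values in $[1/4,3/4]$.

Flipping $\chi_y$ changes the law of the history by relative entropy at most
$$\frac Km\cdot\frac{(2\varepsilon)^2}{3/16}=\frac{4K}{3m^3}\le\frac16.$$
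By Pinsker's inequality, the total variation distance is below $1/3$. In every episode, the learner thus picks the worse action with probability at least $1/3$, averaged over $\chi$. For some $\chi$, the regret is at least $K\varepsilon/3\ge K^{2/3}/36$. ∎
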